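# How many functions can a hidden convex problem contain?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider problems with $n$ variables and $m$ inequality constraints, in which the objective and the constraints are arbitrary combinations of affine functions and $N$ fixed nonlinear functions. We ask how large $N$ can be if every strictly feasible problem of this form has zero duality gap. Assume that the functions are $C^2$ on an open convex set, and that some combination is convex and has a positive definite Hessian at one point. We prove that $N\le n(n-m+2)/(2m)$. For fixed $m$, the largest possible $N$ is $c_mn^2+O(n^{5/3})$, where $c_1=1/2$, $c_2=1/4$ and $c_m=1/(8\lceil m/4\rceil^2)$ for $m\ge3$. We also determine the cases of equality in the first bound, for smooth functions on $\mathbb R^n$ with a strongly coercive combination whose Hessian is positive definite everywhere. For $n>m$ they are the Hermitian forms over the reals ($m=1$), the complex numbers ($m=2$), the quaternions ($m=4$) and the octonions ($m=8$, $n=16$).

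**Keywords:** hidden convexity, S-lemma, multiple eigenvalues, division algebras, nonlinear decision rules

**JEL classification:** C61

## 1 Introduction

Let $f=(f_1,\dots,f_N)$ be given functions on an open convex set $\Omega\subseteq\mathbb R^n$, linearly independent modulo affine functions. This paper concerns the class of problems

$$(P)\qquad \min_{x\in\Omega}\ \{\alpha_0^Tx+\beta_0^Tf(x)\mid \alpha_l^Tx+\beta_l^Tf(x)\le\rho_l,\ l=1,\dots,m\},$$

where the coefficients have arbitrary signs.

Ben-Tal, den Hertog and Laurent [4] introduce variables $y=f(x)$ and relax this equation to $y\ge f(x)$. They show that the relaxation is exact for one constraint, provided that its minimum is attained and the $f_j$ are convex nonlinear functions of disjoint blocks of variables. In robust optimization, each $f_j$ then supplies one nonlinear term of a tractable decision rule.

Their classes have $N\le n$, whereas the quadratic class has $N=n(n+1)/2$. Since the functions in [4] need not be quadratic, one may hope for classes that are larger still, or that remain large when there are several constraints. We therefore ask: *how many functions can $(P)$ contain if hidden convexity is to hold for all data?*

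We take the weakest form of hidden convexity in the variables $(x,y)$, namely zero Lagrangian duality gap for all strictly feasible problems. The Lagrangians need not be convex. Assume that $f$ is $C^2$, and that some combination of the $f_j$ is convex and has a positive definite Hessian at one point. Then

$$N\le \nu(n,m):=\frac{n(n-m+2)}{2m}.$$

For smooth functions on $\mathbb R^n$ under a coercivity and definiteness assumption, equality with $n>m$ singles out four quadratic families, one for each normed division algebra. For other values of $m$ the bound is not sharp, and we find the exact leading coefficient as $n\to\infty$. In particular, three constraints cost asymptotically as much as four, and for every $m\ge3$ a class of quaternion matrix problems is asymptotically largest. We do not determine the exact maximum for every pair $(n,m)$.

The method is to pass to the Hessians at one point. After normalization, they form a space of symmetric matrices in which the smallest eigenvalue always has multiplicity at least $m$. We bound the dimension of such spaces by degenerating them to block form. In the extremal case, a topological argument then shows that the functions are quadratic.

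Several sufficient conditions are known. They include the S-lemma [16], its complex version with two constraints [3], its quaternion version [8], and quadratic matrix programming [2]. Exactness criteria for a given system appear in [5, 19]. We know of no earlier bound that ranges over all classes of functions with $m$ constraints.

The closest results come from differential geometry. Kuiper [12] bounded the codimension of tight immersions by a Hessian argument, which corresponds to our case $m=1$. He also connected tight manifolds resembling projective planes with the Hurwitz problem. Little and Pohl [14] showed that the compact extremal immersions are Veronese manifolds. We borrow the idea of the Hessian argument.

On the matrix side, Friedland and Loewy [6] study the opposite question, of when a space must contain *some* matrix with a multiple extreme eigenvalue; see also [1]. Multiple eigenvalues throughout a space need not be explained by commuting matrices [13], so our bounds do not reduce to representation theory.

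Section 2 contains the results, which are summarized in Table 1. Section 3 applies them to decision rules.

## 2 The size of classes with hidden convexity

Let $V$ be the span of $1,x_1,\dots,x_n,f_1,\dots,f_N$, and let $\Gamma$ be the graph of $f$. Members of $V$ correspond to affine functions of $(x,y)$, restricted to $\Gamma$.

**Definition 2.1.** *The space $V$ has property $(S_m)$ if the following holds for all $h_0,\dots,h_m\in V$. If $h_1,\dots,h_m$ are negative at a common point, and $h_0\ge0$ wherever $h_1,\dots,h_m\le0$, then $h_0+\sum_l\lambda_lh_l\ge0$ on $\Omega$ for some $\lambda\ge0$.*

Adding the constraint $-1\le0$ shows that $(S_m)$ implies $(S_{m-1})$.

Suppose that replacing $\Gamma$ by some convex set $C\supseteq\Gamma$ preserves the optimal value of every strictly feasible problem $(P)$. Then $(S_m)$ holds, by the multiplier theorem for convex programs [17, Theorem 28.2]. Conversely, $(S_m)$ implies that $C=\operatorname{conv}\Gamma$ has this property. The relaxation in [4] is the case $C=\{y\ge f(x)\}$.

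A function $h$ is *strongly coercive* if $h(x)/|x|\to\infty$ as $|x|\to\infty$. We use two assumptions.

**Assumption 1.** *The map $f$ is $C^2$, and $V$ contains a convex function $F$ with $\nabla^2F(x_0)\succ0$ at some $x_0\in\Omega$.*

**Assumption 2.** *We have $\Omega=\mathbb R^n$, the map $f$ is $C^\infty$, and $V$ contains a strongly coercive function $F$ with $\nabla^2F\succ0$ everywhere.*

### 2.1 Basic properties

**Definition 2.2.** *A pencil of order $n$ is a linear space $P$ of real symmetric $n\times n$ matrices that contains a positive definite matrix. Its corank $\kappa(P)$ is the least dimension of the kernel of a singular positive semidefinite member, the zero matrix included.*

If $G\in P$ is positive definite, then $\kappa(P)\ge m$ means that, for every $A\in P$, the smallest root of $\det(A-tG)$ has multiplicity at least $m$. Hence this condition is invariant under congruence. It also passes to limits of pencils of a fixed dimension, provided that the limit contains a positive definite matrix.

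**Lemma 2.1.** *Suppose that Assumption 1 and $(S_m)$ hold.*

(i) *If $h\in V$ and $\nabla^2h(x_0)\succeq0$, then $h$ lies above its tangent plane at $x_0$ on all of $\Omega$.*

(ii) *The matrices $\nabla^2h(x_0)$, $h\in V$, form a pencil of dimension $N$ and corank at least $m$.*

*Proof.* Take $x_0=0$ and subtract the tangent planes from $F$ and $h$. By convexity, the sets $\{F\le\rho\}$ shrink to $0$ as $\rho\downarrow0$.

(i) For $\epsilon>0$, the function $h+\epsilon F$ is nonnegative on $\{F\le\rho\}$ when $\rho$ is small. Hence $h+\epsilon F+\lambda(F-\rho)\ge0$ on $\Omega$ for some $\lambda\ge0$. Evaluation at $0$ gives $\lambda=0$. Now let $\epsilon\to0$.

(ii) If $\nabla^2h(0)=0$, then (i) applied to $\pm h$ shows that $h$ is affine. So the dimension is $N$.

Suppose that $\nabla^2h(0)\succeq0$ has a kernel of dimension $r$, with $1\le r<m$. Choose coordinates $x=(x',x'')$ in which $x'=(x_1,\dots,x_r)$ parametrizes the kernel. For small $\epsilon>0$ there is a constant $K$ such that $h-\epsilon F\ge-K|x'|^2$ near $0$. Therefore, for small $\rho$,

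$$h-\epsilon F-\sum_{i\le r}x_i\ge0\quad\text{whenever}\quad x_1,\dots,x_r\le0,\ \ F\le\rho .$$

These $r+1\le m$ constraints are strictly feasible, so multipliers exist. Evaluation at $0$ shows that the multiplier of $F-\rho$ is zero. The Lagrangian then has a minimum at $0$, so the other multipliers equal $1$. Thus $h-\epsilon F\ge0$ on $\Omega$. This is impossible, because its Hessian at $0$ is negative on the kernel. $\square$

For lower bounds we use a rounding argument of the kind found in [4] and [18].

**Lemma 2.2.** *Let $\varphi:\mathbb R^m\to\mathbb R$ be convex and strongly coercive, let $p$ lie in its epigraph, and let $\ell_0,\dots,\ell_m$ be affine functions on $\mathbb R^{m+1}$. Then some point $p'$ of the graph of $\varphi$ satisfies $\ell_l(p')\le\ell_l(p)$ for all $l$.*

*Proof.* The directions along which no $\ell_l$ increases form a cone defined by $m+1$ inequalities in $\mathbb R^{m+1}$. This cone contains a line or has nonempty interior. So it contains a nonzero direction other than the upward vertical one. The half-line from $p$ in that direction leaves the epigraph, and hence meets the graph. $\square$

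**Example 2.1.** Let the $f_j$ be convex, strongly coercive functions of disjoint blocks of at least $m$ variables. Applying Lemma 2.2 to one block at a time gives $(S_m)$. Here $N\le n/m$.

**Example 2.2.** Property $(S_m)$ does not imply that optimal Lagrangians are convex. Take $x\in\mathbb R^2$, $z\in\mathbb R$, $f=(|x|^2,\ |x|^4+z^2)$ and

$$C=\{y_1\ge|x|^2,\ \ y_2\ge y_1^2+z^2\}.$$

Given two affine functions and a point of $C$, apply Lemma 2.2 to $(z,y_2)$. Then move $x$ to the circle $|x|^2=y_1$ in a direction along which neither function increases. This proves $(S_1)$, and Assumption 2 holds with $F=f_1+f_2$. However, the problem $\min\{f_2-2f_1\mid f_1\le4\}$ has multiplier zero and a nonconvex Lagrangian.

Now let the $f_j$ be quadratic forms on $\mathbb R^n$. Call $d\ne0$ *round* if it lies in an $m$-dimensional subspace on which every $f_j$ is a multiple of the squared norm.

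**Proposition 2.1.** *If every value $f(x)$ is a sum of values $f(d)$ at round vectors $d$, then $(S_m)$ holds.*

*Proof.* Let $C$ consist of the points $(x,f(x)+r)$, where $r$ is a finite sum of values at round vectors. This set is convex, since

$$\theta f(x)+(1-\theta)f(x')-f(\theta x+(1-\theta)x')=\theta(1-\theta)f(x-x').$$

Consider a point of $C$ with $r=f(d)+r'$, where $d$ is round with subspace $D$. The affine map

$$D\times\mathbb R\ni(e,t)\mapsto\big(x+e,\ f(x)+f'(x)e+tf(d)+r'\big)$$

sends $(0,1)$ to this point. It sends the graph $t=|e|^2/|d|^2$ to the points $(x+e,f(x+e)+r')$.

By Lemma 2.2 we can therefore remove one term of $r$ without increasing the objective or any constraint. Repeating this, we reach $\Gamma$. So $C$ is an exact relaxation. $\square$

### 2.2 The general bound

Let $P$ be a pencil of corank $\mu<n$, and let $H\in P$ be positive semidefinite with a kernel $D$ of dimension $\mu$. Write matrices in blocks with respect to $D\oplus D^\perp$, and put

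$$P_{11}=\{A_{11}: A\in P\},\qquad P_{21}=\{A_{21}:A\in P,\ A_{11}=0\},$$
$$P_{22}=\{A_{22}:A\in P,\ A_{11}=0,\ A_{21}=0\}.$$

The three dimensions add up to $\dim P$.

**Lemma 2.3.** *The space $P_{11}$ is spanned by one positive definite matrix, $\dim P_{21}\le n-\mu$, and $P_{22}$ is a pencil of corank at least $\mu$.*

*Proof.* Let $S_\epsilon=\operatorname{diag}(I,\epsilon I)$. As $\epsilon\to0$, the spaces $S_\epsilon PS_\epsilon$ converge to the space $\widehat P$ of matrices whose blocks range independently over $P_{11},P_{21},P_{22}$. If $G\in P$ is positive definite, then $\widehat P$ contains $\operatorname{diag}(G_{11},H_{22})\succ0$. Hence $\kappa(\widehat P)\ge\mu$.

Its block diagonal members show that $P_{11}$ and $P_{22}$ have corank at least $\mu$. Since $P_{11}$ has order $\mu$, it equals $\mathbb RG_{11}$.

For $B\in P_{21}$, take the least $t$ for which

$$\begin{pmatrix}tG_{11}&B^T\\B&H_{22}\end{pmatrix}\succeq0 .$$

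The kernel has dimension at least $\mu$, so the Schur complement $tG_{11}-B^TH_{22}^{-1}B$ vanishes. Thus every nonzero $B$ is injective. For a fixed nonzero $d\in D$, the map $B\mapsto Bd$ therefore embeds $P_{21}$ in $D^\perp$. $\square$

**Theorem 2.1.** *A pencil of order $n$ and corank at least $m$ has dimension at most $\nu(n,m)$. Consequently, Assumption 1 and $(S_m)$ imply $m\le n$ and $N\le\nu(n,m)$.*

*Proof.* We use induction on $n$. If the corank $\mu$ equals $n$, the dimension is $1$. In this case $\nu(n,m)\ge1$, with equality only for $n=m$.

Otherwise Lemma 2.3 gives $n-\mu\ge\mu\ge m$ and

$$\dim P\le1+(n-\mu)+\nu(n-\mu,m)\le1+(n-m)+\nu(n-m,m)=\nu(n,m).\tag{1}$$

The second assertion follows from Lemma 2.1. $\square$

### 2.3 The case of equality

A square matrix $X$ is *conformal* if $X^TX$ is scalar, that is, a multiple of $I$. A *conformal space* is a linear space of such matrices. We need three standard facts about a conformal space $\Lambda$ of $\mu\times\mu$ matrices.

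- We have $\dim\Lambda\le\mu$, since $X\mapsto Xd$ is injective for $d\neq0$.
- If $I\in\Lambda$, then $\Lambda$ is spanned by $I$ and its skew-symmetric members. These satisfy $UU'+U'U=-2\langle U,U'\rangle I$, where $\langle U,U'\rangle=\operatorname{tr}(U^TU')/\mu$.
- Consequently, $\dim\Lambda\ge2$ forces $2\mid\mu$, and $\dim\Lambda\ge3$ forces $4\mid\mu$.

**Definition 2.3.** *Let $\Lambda$ be the space of left multiplications of $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$, of dimension $m=1,2,4$ or $8$. A standard pencil consists of all symmetric $k\times k$ block matrices with scalar diagonal blocks and off-diagonal blocks in $\Lambda$. For $\mathbb O$ we require $k\le2$. For $k=1$ we also allow the pencil $\mathbb RI_m$ with any $m$.*

These are the Hermitian forms in $k$ variables over the four algebras. A standard pencil has order $n=km$ and dimension $k+mk(k-1)/2=\nu(n,m)$. It is closed under squaring, and all eigenvalue multiplicities of its members are divisible by $m$. It also has the following property.

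> **(L)** For every $d\ne0$, the pencil contains an orthogonal projection $E$ of rank $m$ such that $Ed=d$ and $EAE\in\mathbb RE$ for all members $A$.

To see this for $k\ge2$, suppose that the block $d_1$ is nonzero. Choose $X_i\in\Lambda$ with $X_id_1=d_i$, and let $W$ be the block column $(I,X_2,\dots,X_k)$. Then $WW^T$ belongs to the pencil and every $W^TAW$ is scalar. Take for $E$ the appropriate multiple of $WW^T$.

By (L) every nonzero vector is round, so the corresponding quadratic class satisfies $(S_m)$.

**Proposition 2.2.** *A pencil $P\ni I$ of order $n$, corank at least $m$ and dimension $\nu(n,m)$ is orthogonally equivalent to a standard pencil.*

*Proof.* We use induction on $n$, the case $n=m$ being clear. For $n>m$, equality in (1) forces $\kappa(P)=m$. Let $D$ be any $m$-dimensional kernel of a positive semidefinite member. Again by (1), the pencil $P_{22}$ has dimension $\nu(n-m,m)$. By induction it is congruent to a standard pencil $Q$, and $n=km$ for some $k$.

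We first show that $I\in P_{22}$. For $A\in P_{22}$ we have $\operatorname{diag}(I,I+A)\in P$. So every singular positive semidefinite matrix in $I+P_{22}$ has a kernel of dimension at least $m$. Under the congruence, $I$ becomes a matrix $Z$ such that $Z+Q$ has the same property.

Take $E\in Q$ as in (L). For every $t$, the smallest eigenvalue of $Z+t(I-E)$ has multiplicity at least $m$. As $t\to\infty$, the $m$ smallest eigenvalues tend to those of $Z$ compressed to the range of $E$. Hence $EZE\in\mathbb RE$.

The Rayleigh quotient of each member of $Q+\mathbb RZ$ is therefore constant on the range of each such $E$. These ranges cover the space, so $\kappa(Q+\mathbb RZ)\ge m$. Theorem 2.1 now gives $Z\in Q$, that is, $I\in P_{22}$.

By induction, $P_{22}$ is orthogonally equivalent to a standard pencil, and so it is closed under squaring. If the smallest eigenvalue $\lambda$ of $A\in P$ has multiplicity exactly $m$, we may take $D=\ker(A-\lambda I)$. This gives $(A-\lambda I)^2\in P$, and hence $A^2\in P$. Such matrices form a nonempty open subset of $P$, and $A^2\in P$ is a polynomial condition. Thus $P$ is closed under squaring, and hence under $A\circ B=AB+BA$.

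We finish with the Peirce decomposition, as in [10]. The pencil contains orthogonal projections $E_1,\dots,E_k$ of rank $m$ with sum $I$. For $A\in P$ and $i\ne j$, it also contains

$$E_iAE_j+E_jAE_i=E_i\circ(E_j\circ A),\qquad 2E_iAE_i=E_i\circ(E_i\circ A)-E_i\circ A .$$

So $P$ is the direct sum of its block spaces, which we call $\Lambda_{ij}$. The corank condition gives $\Lambda_{ii}=\mathbb RI$. Squaring shows that each $\Lambda_{ij}$ is conformal. Counting dimensions gives $\dim\Lambda_{ij}=m$ for $i\ne j$.

If $k=2$, we apply Hurwitz's theorem [9]. It states that an $m$-dimensional conformal space of order $m$ is, up to orthogonal factors on both sides, the space of left multiplications of $\mathbb R,\mathbb C,\mathbb H$ or $\mathbb O$.

If $k\ge3$, choose orthonormal bases of the blocks so that $I\in\Lambda_{i1}$ for all $i$. Then $\Lambda_{1i}=\Lambda_{i1}^T=\Lambda_{i1}$. Closure under $\circ$ gives $\Lambda_{ij}\Lambda_{jl}\subseteq\Lambda_{il}$ for distinct indices. Comparing dimensions, we find that all off-diagonal spaces equal one space $\Lambda$, with $\Lambda\Lambda\subseteq\Lambda$. By the theorem of Frobenius, this associative division algebra is $\mathbb R$, $\mathbb C$ or $\mathbb H$. For a unit vector $e$, the isometry $X\mapsto Xe$ identifies its action on $\mathbb R^m$ with left multiplication. $\square$

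We now return from matrices to functions.

**Theorem 2.2.** *Let Assumption 2 hold. Then $V$ satisfies $(S_m)$ and $N=\nu(n,m)$ if and only if one of the following holds.*

(i) *$n=m$ and $N=1$.*

(ii) *After a linear change of variables, $V$ consists of the affine functions plus the quadratic forms of a standard pencil with $k=n/m\ge2$. In particular, $m\in\{1,2,4\}$ or $(n,m)=(16,8)$.*

*Proof.* Sufficiency follows from Lemma 2.2 and Proposition 2.1. For necessity, let $n>m$. Lemma 2.1 applies at every point. By Proposition 2.2, the Hessians at each point form a pencil congruent to a standard one.

*Step 1: every strongly coercive $h\in V$ is convex.* Suppose instead that $\nabla^2h(x)$ has a negative eigenvalue.

First let $m\ge2$. After adding a small positive multiple of $F$, we may assume that $\nabla^2h(x)$ is also nonsingular. By Sard's theorem, $\nabla h$ has a regular value $p$ close to $\nabla h(x)$. Then $z\mapsto h(z)-p^Tz$ is a Morse function with compact sublevel sets, and it has a critical point of positive index.

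All its indices are divisible by $m$. By [15, Theorem 3.5], $\mathbb R^n$ has the homotopy type of a cell complex with one cell of dimension $i$ for each critical point of index $i$. No two cells have consecutive dimensions, so every cell contributes to homology. This contradicts the contractibility of $\mathbb R^n$.

Now let $m=1$. At each point $z$, the map $g\mapsto\nabla^2g(z)$ is a bijection from $V$ modulo affine functions onto all symmetric matrices. Hence

$$\nabla^3g(z)[d,d,d]=\operatorname{tr}\big(\nabla^2g(z)\,T_z(d)\big)\qquad(g\in V),$$

where $T_z(d)$ is a symmetric matrix, cubic in $d$ and smooth in $z$.

If $\nabla^2g(z)=\xi\xi^T$ and $\xi^Td=0$, the left side vanishes by Lemma 2.1(i). The polynomial $\xi^Td$ is irreducible for $n\ge2$ and changes sign, so it divides $\xi^TT_z(d)\xi$. Thus there are symmetric bilinear maps $q_z:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, smooth in $z$, with

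$$\nabla^3g[d,d,d]=3\nabla^2g[d,q(d,d)].$$

Polarization gives

$$\nabla^3g[d,d,e]=\nabla^2g[e,q(d,d)]+2\nabla^2g[d,q(d,e)].$$

Along a solution of $\gamma''=-q_\gamma(\gamma',\gamma')$, the vector $v=\nabla^2g(\gamma)\gamma'$ therefore satisfies

$$e^Tv'=2v^Tq_\gamma(\gamma',e)\quad\text{for all }e.$$

This is a homogeneous linear equation. So $v(0)=0$ implies that $\nabla g$ is constant along $\gamma$.

Let $g\in V$ be nonnegative, with $g(z)=0$, and put $R=\ker\nabla^2g(z)$. The curves $\gamma$ that start at $z$ with small velocity in $R$ fill a disc of dimension $\dim R$ on which $g=0$. On the other hand, all zeros of $g$ satisfy $\nabla g\in R$. Near $z$, this last condition defines a manifold of dimension $\dim R$. Hence every component of the zero set of $g$ is a closed submanifold, whose tangent spaces are the kernels of the Hessian.

Add a positive multiple of $F$ to $h$ so that $\nabla^2h(x)$ becomes positive semidefinite and singular, and subtract the tangent plane at $x$. By Lemma 2.1(i), every positive semidefinite matrix is the Hessian at $x$ of a nonnegative member of $V$ vanishing at $x$. Adding such a member, we may assume that $\ker\nabla^2h(x)=\mathbb Rd$ for some $d\neq0$. The function $h$ is still nonnegative and strongly coercive. So the component of its zero set through $x$ is a circle tangent to $d$.

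Choose $g\ge0$ in $V$ with $g(x)=0$ and $\nabla^2g(x)=dd^T$. The component of its zero set through $x$ is a closed hypersurface transversal to this circle at $x$. For small $\epsilon>0$, Lemma 2.1(i) applies to $h+g-\epsilon F$, and shows that $h+g$ vanishes only at $x$. Thus the circle meets the hypersurface exactly once, transversally. But the circle is contractible in $\mathbb R^n$, so their intersection number modulo $2$ is zero [7, Chapter 2]. This contradiction completes Step 1.

*Step 2: if $h\in V$ has a positive semidefinite Hessian at one point, then $h$ is convex.* By Lemma 2.1(i), the function $h+\epsilon F$ is strongly coercive for every $\epsilon>0$. Apply Step 1 and let $\epsilon\to0$.

*Step 3: all members of $V$ are quadratic.* Choose coordinates in which $\nabla^2F(0)=I$ and the Hessians at $0$ form a standard pencil. Fix a unit vector $d$, take $E$ as in (L), and let $h\in V$ satisfy $\nabla^2h(0)=I-E$. By Step 2, $h$ is convex. Put

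$$R=\bigcap_x\ker\nabla^2h(x)\subseteq\operatorname{range}E .$$

The range of $\nabla h$ has affine hull $\nabla h(0)+R^\perp$. It has nonempty interior in this hull, because it lies between the domain of the conjugate $h^*$ and the relative interior of that domain [17, Section 23]. By Sard's theorem, $\ker\nabla^2h(x)=R$ at some point $x$.

If $R=0$, then $h-\epsilon F$ is convex for small $\epsilon>0$ by Step 2. This contradicts $\nabla^2h(0)d=0$. So $R\ne0$, and Lemma 2.1(ii) gives $\dim R\ge m$. Therefore $R=\operatorname{range}E$, and $\nabla^2h(x)d=0$ for all $x$.

Let $g\in V$ satisfy $\nabla^2g(0)[d,d]=0$. By (L), $E\nabla^2g(0)E=0$. For each $\epsilon>0$ and large $t$, the functions $\pm g+\epsilon F+th$ then have positive definite Hessians at $0$, and so they are convex. Evaluating their Hessians in the direction $d$ and letting $\epsilon\to0$ gives $\nabla^2g(x)[d,d]=0$ for all $x$.

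Apply this to $g-\nabla^2g(0)[d,d]\,F$ for an arbitrary $g\in V$. By homogeneity we obtain, for all $x$ and $d$,

$$|d|^2\,\nabla^2g(x)[d,d]=\nabla^2g(0)[d,d]\ \nabla^2F(x)[d,d].$$

The polynomial $|d|^2$ is irreducible over $\mathbb R$, and some $\nabla^2g(0)$ is not scalar. Hence $\nabla^2F(x)=\phi(x)I$ for a function $\phi$, and $\nabla^2g(x)=\phi(x)\nabla^2g(0)$ for all $g$.

Each $\partial F/\partial x_i$ now depends only on $x_i$, and so does $\phi$. Since $n\ge2$, the function $\phi$ is constant. $\square$

### 2.4 The case of many variables

We now fix $m$ and let $n$ grow. Put

$$c_1=\frac12,\qquad c_2=\frac14,\qquad c_m=\frac1{8\lceil m/4\rceil^2}\quad(m\ge3).$$

Checking the residues modulo $4$ shows that

$$\frac{\gcd(\mu,4)}{2\mu^2}\le c_m\qquad\text{for all }\mu\ge m.\tag{2}$$

A single conformal space can have arbitrarily large dimension. The next lemma shows that, in a large compatible array of such spaces, few have dimension above $\gcd(\mu,4)$. Its last step is the counting argument of [11].

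**Lemma 2.4.** *Let $\Lambda_{i\sigma}$ ($1\le i\le t$, $1\le\sigma\le\tau$) be conformal spaces of $\mu\times\mu$ matrices. Colour the indices $\sigma$, using each colour at most $L$ times. Suppose that*

$$X^TY+X'^TY'\ \text{ is conformal for all }X\in\Lambda_{i\sigma},\ Y\in\Lambda_{i'\sigma},\ X'\in\Lambda_{i\sigma'},\ Y'\in\Lambda_{i'\sigma'},\tag{3}$$

*whenever $i\ne i'$ and $\sigma,\sigma'$ have different colours. Then, with $\delta=\gcd(\mu,4)$,*

$$\sum_{i,\sigma}\dim\Lambda_{i\sigma}\le\delta t\tau+\mu\tau+\mu^2t\sqrt{L\tau}.$$

*Proof.* Call $(i,\sigma)$ *heavy* if $\dim\Lambda_{i\sigma}>\delta$. By the facts listed in Section 2.3, the dimension is then at least $5$. Fix $i\ne i'$. We claim that the indices $\sigma$ that are heavy for both $i$ and $i'$ have at most $\mu^2$ colours.

Otherwise choose $\mu^2+1$ of them with different colours, and let $\mathcal L_\sigma$ be the span of $\Lambda_{i\sigma}^T\Lambda_{i'\sigma}$. By (3) and bilinearity, $UU'^T+U'U^T$ is scalar for $U\in\mathcal L_\sigma$, $U'\in\mathcal L_{\sigma'}$ and $\sigma\ne\sigma'$. All these spaces lie in a space of dimension $\mu^2$, so one of them is contained in the sum of the others. That space $\mathcal L$ is therefore conformal.

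After multiplying on both sides by orthogonal matrices, $\mathcal L$ is the span of $\mathcal A\mathcal B$, where $\mathcal A$ and $\mathcal B$ are conformal spaces of dimension at least $5$ containing $I$. In particular, $\mathcal A\subseteq\mathcal L$ and $\mathcal B\subseteq\mathcal L$.

Choose a unit skew-symmetric $B\in\mathcal B$. Choose orthonormal skew-symmetric $A_1,A_2,A_3\in\mathcal A$ orthogonal to $B$. These four matrices anticommute. Hence $U=A_1B\in\mathcal L$ is skew-symmetric and commutes with $A_2$ and $A_3$. But $UA_j+A_jU$ is scalar. So $A_2$ and $A_3$ are both multiples of $U^{-1}$, a contradiction. This proves the claim.

Let $s_\sigma$ be the number of heavy pairs with second index $\sigma$. The claim gives $\sum_\sigma s_\sigma(s_\sigma-1)\le\mu^2Lt^2$. By the Cauchy–Schwarz inequality, $\sum_\sigma s_\sigma\le\tau+\mu t\sqrt{L\tau}$. Each heavy space has dimension at most $\mu$, and the bound follows. $\square$

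**Theorem 2.3.** *Fix $m$. The largest dimension of a pencil of order $n$ and corank at least $m$ is $c_mn^2+O(n^{5/3})$. The same formula gives the largest $N$ for which Assumption 1 and $(S_m)$ can hold. The implied constants depend only on $m$.*

*Proof.* By Lemma 2.1, it suffices to prove the lower bound for functions and the upper bound for pencils.

*Lower bound.* Take $(\mathbb F,j)=(\mathbb R,1)$, $(\mathbb C,1)$ or $(\mathbb H,\lceil m/4\rceil)$ according as $m=1$, $m=2$ or $m\ge3$. Put $a=\dim_{\mathbb R}\mathbb F$ and $k=\lfloor n/(aj)\rfloor-1$. Write the variables as $(X,z)$, with $X\in\mathbb F^{k\times j}$. The real vector $z$ then has at least $aj\ge m$ entries. Use the forms

$$\operatorname{Re}\operatorname{tr}(X^*AX)\quad(A=A^*\in\mathbb F^{k\times k}),\qquad |z|^2.\tag{4}$$

Each value is the sum of the contributions of $z$ and of the individual columns of $X$. A matrix with a single nonzero column $u$ is round, because it lies in the subspace $\{uw^T:w\in\mathbb F^j\}$ of real dimension $aj$. A nonzero $z$ is round as well. So Proposition 2.1 gives $(S_m)$, with

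$$N=1+k+ak(k-1)/2\ge c_mn^2-O(n).$$

*Upper bound: reduction to block form.* Let $P$ have corank $\mu\ge m$. If $\mu\ge m^2$, Theorem 2.1 and (2) give $\dim P\le n^2/(2m^2)+n\le c_mn^2+n$. For the finitely many remaining values we use downward induction on $\mu$.

Apply Lemma 2.3 to $P$, then to $P_{22}$, and so on, as long as the corank equals $\mu$. If the remaining pencil has order $\mu$, take its whole space as the last block. We obtain

$$\mathbb R^n=D_1\oplus\dots\oplus D_t\oplus T,\qquad \dim D_i=\mu,\quad \dim T=b.$$

Either $b=0$, or the final pencil $P_T$ on $T$ has corank greater than $\mu$.

Regard $T$ as block $t+1$, and order the block positions $(i,j)$, $i\le j$, lexicographically. For each position, collect the blocks in that position of those members of $P$ whose earlier blocks vanish. Let $\widehat P$ be the direct sum of these spaces. It has the same dimension as $P$. It is the limit, as $s\to\infty$, of the pencils obtained from $P$ by the congruence that scales block $i$ by $s^{3^{-i}}$.

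By Lemma 2.3, the diagonal space of $\widehat P$ on each $D_i$ is spanned by a positive definite matrix. The diagonal space on $T$ is $P_T$. Hence $\kappa(\widehat P)\ge\mu$. After a block diagonal congruence, $\widehat P$ contains the identity on each block separately.

Write $\widehat P_{\sigma i}$ for its block space in row $D_\sigma$ and column $D_i$. Write $\mathcal B_i\subseteq\mathbb R^{b\times\mu}$ for its block space in row $T$ and column $D_i$.

We use two consequences of the corank condition. Let $M\in\widehat P$, let $i,i'\le t$, and let $R$ be a sum of other blocks with $M_{RR}\succ0$. Then

$$M_{iR}M_{RR}^{-1}M_{Ri}\ \text{ is scalar},\qquad W=M_{ii'}-M_{iR}M_{RR}^{-1}M_{Ri'}\ \text{ is conformal if }i\ne i'.\tag{5}$$

Indeed, we may replace all unused rows and columns by those of the identity. For the first assertion, choose the scalar block $M_{ii}$ so that the Schur complement is positive semidefinite and singular. It must then vanish. For the second, choose $M_{ii}$ and $M_{i'i'}$ so that the Schur complement is

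$$\begin{pmatrix}\|W\|I&W\\W^T&\|W\|I\end{pmatrix},$$

where $\|W\|$ is the operator norm. Its kernel has dimension at least $\mu$, so all singular values of $W$ are equal.

*Blocks between the $D_i$.* Put $\Lambda_{i\sigma}=\widehat P_{\sigma i}$ for $\sigma\ne i$, and $\Lambda_{ii}=0$. These spaces are conformal, by (5) with $R=0$.

If $i,i',\sigma,\sigma'$ are distinct, then (3) follows from (5) with $R=D_\sigma\oplus D_{\sigma'}$, $M_{RR}=I$ and $M_{ii'}=0$. In the remaining cases one of the two products in (3) is zero, and the other is conformal. Lemma 2.4 with $L=1$ and $\delta=\gcd(\mu,4)$ gives

$$\sum_{i<\sigma\le t}\dim\widehat P_{\sigma i}\le\tfrac12\delta t^2+O(n^{3/2}).\tag{6}$$

*Blocks between the $D_i$ and $T$.* By (5) with $R=T$, the matrix $B^TB$ is scalar for $B\in\mathcal B_i$. Likewise $B^TB'$ is conformal for $B\in\mathcal B_i$, $B'\in\mathcal B_{i'}$ and $i\ne i'$. In particular, $\dim\mathcal B_i\le b$.

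Put $L=\lceil n^{1/3}\rceil$. We choose matrices $C_1,C_2,\dots$ successively. At step $\sigma$, define

$$\mathcal B_i^\sigma=\{B\in\mathcal B_i: C_1^TB=\dots=C_{\sigma-1}^TB=0\}.$$

Choose an index $j(\sigma)$ that has been used fewer than $L$ times and has $\mathcal B_{j(\sigma)}^\sigma\ne0$. Then choose $C_\sigma$ in this space with $C_\sigma^TC_\sigma=I$. Stop when no such index exists.

The $C_\sigma$ have mutually orthogonal ranges, so the number of steps is $\tau\le b/\mu$. Give $\sigma$ the colour $j(\sigma)$, and now put

$$\Lambda_{i\sigma}=C_\sigma^T\mathcal B_i^\sigma\quad(i\ne j(\sigma)),\qquad\Lambda_{j(\sigma)\sigma}=0 .$$

These are conformal spaces.

To verify (3), we may assume that $\sigma<\sigma'$ and that $i,i',j(\sigma),j(\sigma')$ are distinct, since otherwise one product vanishes. Apply (5) with $R=T\oplus D_{j(\sigma)}\oplus D_{j(\sigma')}$ and

$$M_{RR}=\begin{pmatrix}I&C_\sigma&C_{\sigma'}\\C_\sigma^T&(1+1/\theta)I&0\\C_{\sigma'}^T&0&(1+1/\theta')I\end{pmatrix},\qquad\theta,\theta'>0 .$$

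The upper left block of its inverse is $I+\theta C_\sigma C_\sigma^T+\theta'C_{\sigma'}C_{\sigma'}^T$. Multiply $\theta$ and $\theta'$ by a common factor tending to infinity, and rescale. Conformal matrices form a closed cone, so

$$\theta\,(C_\sigma^TB)^T(C_\sigma^TB')+\theta'\,(C_{\sigma'}^TB)^T(C_{\sigma'}^TB')$$

is conformal for all $B\in\mathcal B_i$, $B'\in\mathcal B_{i'}$ and $\theta,\theta'>0$.

Take $B=B_1+sB_2$ with $B_1\in\mathcal B_i^\sigma$ and $B_2\in\mathcal B_i^{\sigma'}$, and take $B'$ in the same way. Note that $C_\sigma^TB_2=0$. Choosing $\theta=1$ and $\theta'=s^{-2}$, and letting $s\to\infty$, gives (3).

At step $\sigma$, the dimension of $\mathcal B_i^\sigma$ drops by $\dim\Lambda_{i\sigma}$ if $i\ne j(\sigma)$, and by at most $\mu^2$ if $i=j(\sigma)$. At the end, at most $\tau/L$ of the spaces are nonzero, and each has dimension at most $b$. Lemma 2.4 therefore gives

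$$\sum_i\dim\mathcal B_i\le\sum_{i,\sigma}\dim\Lambda_{i\sigma}+\mu^2\tau+\frac{\tau b}{L}\le\frac{\delta tb}{\mu}+O(n^{5/3}).\tag{7}$$

*Conclusion.* Add (6), (7) and the diagonal blocks. Since $n=t\mu+b$, we obtain

$$\dim P\le\frac{\delta}{2\mu^2}(n^2-b^2)+\dim P_T+O(n^{5/3}).$$

By induction, $\dim P_T\le c_mb^2+O(n^{5/3})$. Inequality (2) completes the proof. $\square$

Table 1 collects the results of this section.

| Constraints | Largest $N$ under Assumption 1 | Classes attaining it |
|---|---|---|
| $m=1$ | $n(n+1)/2$ | all quadratic forms |
| $m=2$, $n$ even | $n^2/4$ | complex Hermitian forms |
| $m=4$, $4\mid n$ | $n(n-2)/8$ | quaternion Hermitian forms |
| $m=8$, $n=16$ | $10$ | octonion Hermitian forms |
| any fixed $m\ge3$ | $n^2/(8\lceil m/4\rceil^2)+O(n^{5/3})$ | the forms (4), to leading order |

Table 1: The largest classes with property $(S_m)$. In the first four rows, for $n>m$ and under Assumption 2, the class is unique up to a linear change of variables.

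## 3 Application to Robust Optimization

Consider the adjustable constraint

$$a^Tu+b^Tv(a)\ge\eta\qquad\forall a\in\mathcal U,$$

where $u$ is fixed in advance and $v$ may depend on the uncertain vector $a\in\mathbb R^n$. Let the uncertainty set be a strictly feasible intersection of a ball with $m-1$ linear inequalities:

$$\mathcal U=\{a:\ |a-\bar a|^2\le\rho,\quad p_l^Ta\le\eta_l\ \ (l=1,\dots,m-1)\}.$$

Following [4], let each component of the decision rule $v$ belong to a space $V$ that contains the functions defining $\mathcal U$. Thus $V$ contains the affine functions and $|a|^2$. We take $V$ to be a finite-dimensional space of $C^2$ functions on $\mathbb R^n$. The rule has $N=\dim V-n-1$ nonlinear terms.

The robust constraint reads $g\ge0$ on $\mathcal U$, where $g\in V$ depends affinely on $u$ and on the coefficients of the rule. Its Lagrangian counterpart asks for $\lambda\ge0$ such that

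$$g(a)+\lambda_0(|a-\bar a|^2-\rho)+\sum_{l=1}^{m-1}\lambda_l(p_l^Ta-\eta_l)\ge0\qquad\forall a\in\mathbb R^n.\tag{8}$$

Call $V$ *lossless* if the two formulations are equivalent for every $g\in V$ and every such $\mathcal U$.

**Corollary 3.1.** *Fix $m$.*

(i) *A lossless space has $N\le\nu(n,m)$ and $N\le c_mn^2+O(n^{5/3})$.*

(ii) *If its members are $C^\infty$, $n>m$ and $N=\nu(n,m)$, then it is one of the spaces in Theorem 2.2(ii).*

(iii) *For large $n$, the forms (4) give a lossless space with $N\ge c_mn^2-O(n)$. For this space, (8) is a linear matrix inequality of order $n+1$.*

*Proof.* The upper bounds and the classification use $(S_m)$ only through Lemma 2.1. With $F=|a|^2$, the constraints in the proof of that lemma are a ball and at most $m-1$ linear inequalities. This proves (i) and (ii).

The span of the forms (4) contains $|a|^2$ and yields $(S_m)$. A quadratic function is nonnegative on $\mathbb R^n$ if and only if its homogenized matrix is positive semidefinite. This proves (iii). $\square$

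**Example 3.1.** Suppose that $4\mid n$ and that the ball is cut by three half-spaces. The block-separable rules of Example 2.1 have at most $n/4$ nonlinear terms. Quaternion Hermitian forms give a lossless rule with $n(n-2)/8$ nonlinear terms, and no lossless $C^2$ rule has more. Removing one of the three half-spaces does not improve the leading coefficient $1/8$.

**Remark 3.1.** These bounds concern the counterpart (8), and equivalently relaxations that convexify the graph of $f$ independently of the constraints. They do not apply to reformulations that also use products of constraints, such as those in [18].
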